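# Minimum cost network flow with interval capacities: Approximating the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the worst finite optimal value of a minimum cost flow problem whose inner links are undirected and uncapacitated, while the arcs at the source and the sink have arbitrary interval capacities. Our results also apply to the interval transportation problem with metric costs. For every such network with $k$ terminals, we compute in expected polynomial time a feasible scenario and an upper bound on the worst value that differ by a factor $O(\log k)$. No capacity is violated and the requested flow is met exactly. Under the Small-Set Expansion Hypothesis, no constant factor is achievable. The factor is constant for planar, minor-free and doubling networks. On these networks we also obtain a randomized polynomial-time approximation scheme for all balanced instances, which include the interval transportation problem. The algorithms solve a supermodular relaxation over distributions of scenarios and then cut and glue dual potentials.

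## 1. Introduction

**The worst feasible scenario.** Rada et al. (2026) studied minimum cost flows in which each capacity is only known to lie in an interval. The quantity of interest is the largest optimal cost $c_w$ among the scenarios that can carry the requested flow. They proved that computing $c_w$ is strongly NP-hard, and gave a mixed-integer formulation and a pseudopolynomial algorithm for series-parallel graphs. They asked for further tractable classes and for approximation methods.

**Motivation: Two-way networks.** In pipeline and road systems, a link can often be used in both directions at the same cost, and the uncertainty lies in how much can enter or leave at each place. We call such networks *two-way*, and we allow any topology. When the total flow is also free, we obtain the interval transportation problem (ITP) with distances as costs.

**The difficulty.** The worst value is the maximum of a convex function, and it is sensitive to the feasibility condition. The whole cost can come from a small excess of demand over supply in one region. Scaling or rounding the capacities may erase that excess.

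**Outcomes of the paper.** For two-way networks and the metric ITP, we prove the following.

1. The worst value can be approximated within $O(\log k)$, where $k$ is the number of terminals. The factor is $O(\log h)$ for $K_h$-minor-free networks and constant in bounded doubling dimension (Theorem 8).
2. For balanced instances on minor-free or doubling networks, a scenario of cost at least $(1-\varepsilon)c_w$ can be found in polynomial time for every fixed $\varepsilon>0$ (Theorem 13). This covers the planar and the fixed-dimensional Euclidean ITP.
3. Under the Small-Set Expansion Hypothesis, general two-way networks admit no constant factor, and their balanced instances admit no approximation scheme (Theorem 4, Proposition 5). Without symmetric costs, no finite factor is possible unless P = NP (Proposition 3).

### 1.1. Related results

The worst value of the ITP has been studied since Liu (2003). The available methods are exact algorithms with exponential worst-case time, and heuristics; see Carrabs et al. (2021), Garajová and Rada (2023), and Radová Garajová and Rada (2026). Hoppmann-Baum (2022) proved NP-hardness for interval supplies and demands, and APX-hardness for a more general variant. We know of no earlier approximation guarantee for the problems treated here.

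Gupta et al. (2009) approximate max-min versions of covering problems, whose costs are subadditive. Transportation from limited supplies lacks this property. El Housni et al. (2021) approximate robust facility location, where the algorithm may buy additional supply. Farhadi et al. (2020) study the related problem of maximizing the variance of a Lipschitz function.

Supermodularity of the flow cost in the demands is classical (Topkis, 1978), and Zhou et al. (2026) recently applied it to interdiction. Building partitions of unity from padded decompositions is an idea of Lee and Naor (2005). Lemma 9 adapts the average-distortion argument of Rabinovich (2003). Guessing values at a few portals follows Arora (1998), and our portals come from a theorem of Bourneuf and Pilipczuk (2024). The new steps are the capped relaxation of Lemma 6 and the two rounding procedures that return exactly feasible scenarios.

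### 1.2. Structure of the paper

Section 2 defines the model. Section 3 derives two normal forms and the relaxation. Section 4 contains the hardness results. Section 5 gives the algorithm for general networks and Section 6 the approximation scheme. Section 7 lists open questions.

## 2. Problem formulation

For $b\in\mathbb R^X$ and $S\subseteq X$, write $b(S)=\sum_{x\in S}b(x)$. The indicator vector of $S$ is $1_S$, and $e_x=1_{\{x\}}$.

**Two-way networks.** Let $H$ be a connected undirected graph on a node set $X$, with positive rational edge costs $c_{xy}$. Let $d$ be its shortest-path metric and $B(x,r)$ the closed balls. Each edge gives two opposite arcs of unlimited capacity. For each $x\in X$ there are arcs $(s,x)$ and $(x,t)$ of zero cost, with capacities
$$p(x)\in[\underline p(x),\overline p(x)],\qquad q(x)\in[\underline q(x),\overline q(x)].$$
The bounds and the requested flow $f$ are nonnegative integers written in binary. A node is a *terminal* if $\overline p(x)+\overline q(x)>0$, and $k\ge2$ is the number of terminals.

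**The worst optimal value.** A scenario $u=(p,q)$ is feasible if $p(X),q(X)\ge f$. Its minimum cost is $c(u)$. We assume that a feasible scenario exists, and let $c_w$ be the maximum of $c(u)$ over feasible scenarios.

**The metric ITP.** Here no $f$ is prescribed. All demands $q$ must be met from the supplies $p$ at unit costs $d$, so a scenario is feasible if $p(X)\ge q(X)$. We again write $c(u)$ and $c_w$. An *instance* is a problem of either kind.

**Potentials.** A function $\pi\colon X\to\mathbb R$ is *$\alpha$-Lipschitz* if $|\pi(x)-\pi(y)|\le\alpha d(x,y)$ for all $x,y$. A *potential* is a $1$-Lipschitz function. By McShane's formula, a Lipschitz function on a subset extends to $X$ with the same constant. If $b(X)=0$, duality shows that the cost of meeting the net demands $b$ is the norm
$$\|b\|=\max\{\langle b,\pi\rangle : \pi\text{ is a potential}\}.$$

**Padded decompositions.** A metric is *$\beta$-decomposable*, with $\beta\ge1$, if for each $\Delta>0$ one can sample in expected polynomial time a partition into clusters of diameter at most $\Delta$ such that
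$$\Pr[B(x,r)\not\subseteq C(x)]\le \beta r/\Delta\qquad\text{for all }x\text{ and }r>0.$$
Here $C(x)$ is the cluster of $x$. The property passes to subspaces. We use three known bounds:

- $\beta=O(\log k)$ for every metric on $k$ points (Bartal, 1996);
- $\beta=O(\log h)$ for edge-weighted $K_h$-minor-free graphs (Conroy and Filtser, 2025, Theorem 2);
- $\beta=O(\dim)$ for metrics of doubling dimension $\dim\ge1$ (Gupta et al., 2003).

## 3. Basic properties of the model

### 3.1. Two normal forms

For $w\ge0$ and $0\le m\le w(X)$, let
$$Z(w,m)=\{z : 0\le z\le w,\ z(X)=m\}.$$
Given $a\in\mathbb R^X$ with $a(X)+m\le0$, the *one-sided problem* is
$$\max_{z\in Z(w,m)}F(z),\qquad F(z)=\max\{\langle a+z,\pi\rangle:\pi\ge0\text{ is a potential}\}.\tag{1}$$
By duality, $F(z)$ is the cost of meeting the net demands $a+z$ when surplus supply may stay unused. If $a(X)+m=0$, then $F(z)=\|a+z\|$.

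The *balanced problem* has one or two groups $i$, with signs $\sigma_i=\pm1$ and $b(X)+\sum_i\sigma_im_i=0$. It is
$$\max\Big\{\big\|b+\textstyle\sum_i\sigma_iz_i\big\| : z_i\in Z(w_i,m_i)\Big\}.\tag{2}$$

We call an instance *balanced* if it is a metric ITP, or if $\underline p(X),\underline q(X)\le f$. In particular, every instance with zero lower bounds is balanced.

**Lemma 1.** *Apart from cases solved by one linear program, a balanced instance has the form (2) and any other instance has the form (1). Moreover, the value of (2) is at most three times the largest value of the one-sided problems obtained by varying one group and keeping the other at an arbitrary fixed point.*

*Proof.* Lowering capacities cannot lower the cost. If $\underline p(X),\underline q(X)\ge f$, the lower bounds therefore form a worst scenario.

If $\underline p(X)>f>\underline q(X)$, we may take $p=\underline p$ and $q(X)=f$. This is (1) with $a=\underline q-\underline p$, $w=\overline q-\underline q$ and $m=f-\underline q(X)$. The opposite case is symmetric.

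If $\underline p(X),\underline q(X)\le f$, we may take $p(X)=q(X)=f$. The cost is then $\|q-p\|$, which gives (2) with $z_1=q-\underline q$ and $z_2=p-\underline p$.

In the ITP, lowering supplies or raising demands cannot lower the cost. Either $(\underline p,\overline q)$ is feasible and worst, or some worst scenario has $p(X)=q(X)$. In the latter case $q-p$ ranges over the zero-sum vectors of a box. This is (2) with one group.

Problem (2) with one group is of the form (1), after replacing $z$ by $w-z$ if the sign is negative. With two groups, fix $p_0,q_0$ and use
$$\|q-p\|\le\|q-p_0\|+\|q_0-p_0\|+\|q_0-p\|.\qquad\square$$

### 3.2. A relaxation over distributions

The problem becomes tractable if the constraints on totals only have to hold on average.

**Lemma 2.** *Let $\mathcal L$ be a nonempty polytope of potentials, cut out by bounds on individual values $\pi(x)$. Let $Q$ be a polyhedron given by explicit inequalities. Consider distributions over pairs $(z,\pi)$ with $0\le z_i\le w_i$ and $\pi\in\mathcal L$. The problem*
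$$\max\ \mathbb E\big\langle b+\textstyle\sum_i\sigma_iz_i,\pi\big\rangle\quad\text{subject to}\quad\mathbb Ez\in Q$$
*can be solved in polynomial time, with an explicit optimal distribution whenever it is feasible.*

*Proof.* Let $K$ be the convex hull of the points $(z,\langle b+\sum_i\sigma_iz_i,\pi\rangle)$. By bilinearity, $K$ is a rational polytope, and it suffices to take each $z_i(x)$ in $\{0,w_i(x)\}$.

Consider a linear objective over $K$. After complementing the groups whose coefficient on $\pi$ is negative, maximizing it amounts to maximizing a modular function plus
$$g(S)=\max_{\pi\in\mathcal L}\Big(\langle b',\pi\rangle+\sum_{(i,x)\in S}w'_i(x)\pi(x)\Big),\qquad w'\ge0,$$
over sets $S$ of pairs $(i,x)$.

The set $\mathcal L$ is closed under pointwise maximum and minimum. If $\pi_S,\pi_T$ attain $g(S),g(T)$, use their maximum for $S\cup T$ and their minimum for $S\cap T$. This gives
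$$g(S\cup T)+g(S\cap T)\ge g(S)+g(T).$$
Hence submodular function minimization optimizes linear objectives over $K$.

By the equivalence of optimization and separation (Grötschel et al., 1988), we can maximize the last coordinate over $K\cap(Q\times\mathbb R)$. We can also write the optimum as a convex combination of vertices of $K$. For each vertex, a best $\pi$ is recovered by linear programming. $\square$

## 4. Computational complexity

Exact computation is NP-hard already for a star with unit edges. Give leaf $x$ the supply and demand intervals $[0,a_x]$, and let $f=\frac12\sum_xa_x$. Then $c_w=\sum_xa_x$ exactly when the numbers $a_x$ can be split into two equal halves.

We next show that some assumption on the costs is needed for any approximation.

**Proposition 3.** *For directed transportation networks with interval supplies and demands and costs in $\{0,1\}$, it is NP-hard to decide whether $c_w>0$.*

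*Proof.* It is NP-hard to decide whether a bipartite graph contains $K_{r,r}$ (Garey and Johnson, 1979). Give its left nodes supplies $[0,1]$ and its right nodes demands $[0,1]$. Edges cost $1$ and non-edges cost $0$. Add one supplier and one customer with the fixed amount $r-1$, all of whose arcs cost $0$. Let $f=2r-1$.

Opening exactly the nodes of a $K_{r,r}$ forces one unit onto an edge, so $c_w>0$.

Conversely, take a scenario with both totals equal to $f$ and with positive cost. By the max-flow min-cut theorem, there are a set $A$ of suppliers and a set $A'$ of customers, joined by no zero-cost arc, with $p(A)+q(A')>f$. Both sets are nonempty, so neither contains an added node. Thus $p(A),q(A')\le r$, and so both exceed $r-1$. Hence $|A|,|A'|\ge r$. $\square$

The *Small-Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer (2010) states that for every $\eta>0$ there is $\delta\in(0,\frac12]$ such that the following cases are NP-hard to distinguish. The input is an $r$-regular graph on $n$ nodes, and $\nu=\delta n$.

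- **Yes:** some set of $\nu$ nodes is left by at most $\eta r\nu$ edges.
- **No:** every set of $\nu$ nodes is left by at least $(1-\eta)r\nu$ edges.

**Theorem 4.** *Under SSEH, it is NP-hard to approximate $c_w$ in two-way networks within any constant factor. This holds even if every terminal has supply $1$ and demand interval $[0,2]$.*

*Proof.* We use the standard degree reduction by expanders. Replace each node of the input graph by a *cloud* of $r$ nodes, one for each incident edge. The original edges then form a perfect matching. On each cloud put a bounded-degree graph of edge expansion at least $\kappa$. The resulting graph $H_0$ has maximum degree at most $d_0$. Here $\kappa>0$ and $d_0\ge2$ are absolute constants.

Fix an integer $\ell$ and put $\eta=d_0^{-\ell}/2$. We may assume $\nu\ge2$. Give the edges of $H_0$ cost $1$, and join a new nonterminal node to all nodes at cost $\ell$. Every node of $H_0$ has supply $1$ and demand $[0,2]$, and $f=2r\nu$. By (1), $c_w$ is the maximum of $\langle z-1,\pi\rangle$ over demands $z$ of total $f$ and potentials $\pi\ge0$ on the terminals.

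*Yes case.* Let $S$ be the union of the clouds of the given set, so $|S|=f/2$. Put $z=2\cdot1_S$. Let $\pi$ be the distance in $H_0$ to the complement of $S$, truncated at $\ell$. At most $\eta r\nu d_0^{\ell}=|S|/2$ nodes of $S$ have $\pi<\ell$. Hence $c_w\ge\ell f/4$.

*No case.* Every set of at most $\nu$ original nodes spans at most $\eta r\nu/2$ edges. By averaging over $\nu$-subsets, every set of at most $4\nu$ nodes spans at most $14\eta r\nu$ edges.

Let $U$ be a set of at most $f$ nodes of $H_0$, and let $\partial U$ be the set of edges of $H_0$ leaving it. Let $U'$ be the union of the clouds that have more than half of their nodes in $U$. There are at most $4\nu$ such clouds, and $|U\triangle U'|\le|\partial U|/\kappa$. Counting ends of matching edges gives
$$|U'|\le28\eta r\nu+|\partial U|+|U\triangle U'|.$$
Therefore
$$|U|\le14\eta f+(1+2/\kappa)|\partial U|.\tag{3}$$

An optimal $\pi$ may be taken integral with minimum $0$, so $\pi\le2\ell$. Put $U_j=\{x:\pi(x)\ge j\}$. Then
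$$c_w=\sum_{j=1}^{2\ell}\big(z(U_j)-|U_j|\big).$$
Each term is at most $|U_j|$, and it is negative if $|U_j|>f$. Also $|\partial U_j|\le d_0(|U_{j-1}|-|U_j|)$. Bound the first term with $|U_j|\le f$ by $f$, and apply (3) to all later terms. The sum telescopes, so
$$c_w\le f\big(1+28\eta\ell+(1+2/\kappa)d_0\big)=O(f).$$
The constant does not depend on $\ell$, which was arbitrary. $\square$

**Proposition 5.** *Under SSEH, the metric ITP is NP-hard to approximate within any factor below $3/2$.*

*Proof.* Manurangsi (2018) proved that, under SSEH and for every $\delta>0$, the following cases are NP-hard to distinguish for a bipartite graph with $n$ nodes on each side: it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$, or it contains no $K_{\delta n,\delta n}$.

Give edges cost $3$ and non-edges cost $1$. These costs are shortest-path distances in the complete bipartite graph. Use supplies $[0,1]$ on the left and demands $[0,1]$ on the right.

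In the first case, $c_w\ge3(1/2-\delta)n$. In the second case, by convexity some worst scenario selects two sets of equal size. A maximal matching of non-edges between them leaves fewer than $\delta n$ nodes on each side. Hence $c_w\le n+2\delta n$. $\square$

## 5. Approximation of $c_w$ in general networks

By Lemma 1 it suffices to treat (1), and we may assume $m>0$. Since potentials extend, we let $X$ consist of the terminals only. Write $Z=Z(w,m)$, and let $\mathrm{OPT}$ be the value of (1).

### 5.1. An upper bound

The plain relaxation of Lemma 2 is too weak, because it can combine a very large demand with a very high potential. We therefore cap the potentials. Define
$$\rho(x)=\min\{r\ge0:w(B(x,r))\ge m\}.$$
This function is $1$-Lipschitz. For each $x$, fix some $z^x\in Z$ supported in $B(x,\rho(x))$, and let $\Gamma=\max_xF(z^x)$.

Let $\Lambda\ge0$ be the maximum of $\mathbb E\langle a+z,\pi\rangle$ over distributions with
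$$0\le z\le w,\qquad\pi\text{ a potential with }0\le\pi\le\rho,\qquad\mathbb Ez(X)\le m.$$
It is computable by Lemma 2. The next lemma shows that the scenarios $z^x$ account for everything the cap removes.

**Lemma 6.** $\mathrm{OPT}\le\Gamma+\Lambda$.

*Proof.* Let $(z,\pi)$ attain $\mathrm{OPT}$, and let $x$ attain $T=\max_y(\pi(y)-\rho(y))$. If $T\le0$, then $\mathrm{OPT}\le\Lambda$.

Otherwise write $\pi=\pi'+\pi''$, where $\pi'=\min\{\pi,T\}$ and $\pi''=\max\{\pi-T,0\}$. Both are nonnegative potentials. Since $\pi''\le\rho$, we have $\langle a+z,\pi''\rangle\le\Lambda$.

On $B(x,\rho(x))$ we have $\pi\ge\pi(x)-\rho(x)=T$, so $\pi'=T$ there. Hence
$$\langle a+z,\pi'\rangle\le\langle a,\pi'\rangle+mT=\langle a+z^x,\pi'\rangle\le\Gamma.\qquad\square$$

### 5.2. Splitting a potential

We now cut a capped potential into pieces of small support. The pieces must reproduce the potential exactly, because $a+z$ may have large entries of both signs. Put $X^+=\{x:\rho(x)>0\}$.

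**Lemma 7.** *Let $d$ be $\beta$-decomposable and let $\pi$ be a potential with $0\le\pi\le\rho$. In expected polynomial time one can find partitions $\mathcal P_1,\dots,\mathcal P_N$ of $X^+$ and functions $\pi_1,\dots,\pi_N\ge0$, vanishing outside $X^+$, such that:*

1. *every cluster $C$ has $w(C)<m$;*
2. *$\pi=\frac1N\sum_j\pi_j$;*
3. *for every union $U$ of clusters of $\mathcal P_j$, the function $\pi_j1_U$ is $\alpha$-Lipschitz, where $\alpha=1160\beta$.*

*Proof.* Choose $\xi\in\{1,2\}$ uniformly, and divide $X^+$ into the layers $\{x:\xi4^l\le\rho(x)<\xi4^{l+1}\}$, $l\in\mathbb Z$. Intersect each nonempty layer $l$ with a padded decomposition of diameter $\xi4^l/2$. The cluster of $x$ has diameter less than $\rho(x)$, which proves (1).

Let $r(x)=\rho(x)/(16\beta)$. For at least one value of $\xi$, the layer of $x$ contains $B(x,\rho(x)/4)$. The diameter bound used in the layer of $x$ exceeds $\rho(x)/8$. Hence $B(x,r(x))\subseteq C(x)$ with probability at least $1/4$.

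Sample $N=O(\log k)$ such partitions. By Hoeffding's inequality, with probability at least $1/2$ every $x\in X^+$ has this property in at least $N/8$ of them. Repeat the sampling until this happens.

Let $C_j(x)$ be the cluster of $x$ in $\mathcal P_j$. Define
$$\psi_j(x)=\min\{r(x),\,d(x,X\setminus C_j(x))\}$$
on $X^+$, and $\psi_j=0$ elsewhere. Distances to the empty set are infinite.

For every union $U$ of clusters, $\psi=\psi_j1_U$ is $1$-Lipschitz. This is clear within a cluster. For any other pair $x,y$, both values lie in $[0,d(x,y)]$.

The average $\Psi=\frac1N\sum_j\psi_j$ is thus $1$-Lipschitz, and $\Psi\ge r/8$. On $X^+$ we therefore have
$$\psi_j/\Psi\le8,\qquad\theta:=\pi/\Psi\le128\beta.$$
Put $\pi_j=\psi_j\theta$ on $X^+$. Then (2) holds.

For $x,y\in X^+$, the difference $\psi(x)\theta(x)-\psi(y)\theta(y)$ equals
$$\big(\psi(x)-\psi(y)\big)\theta(x)+\frac{\psi(y)}{\Psi(y)}\Big(\big(\Psi(y)-\Psi(x)\big)\theta(x)+\pi(x)-\pi(y)\Big).$$
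Its absolute value is at most $\big(128\beta+8(128\beta+1)\big)d(x,y)\le\alpha d(x,y)$. If $y\notin X^+$, then $\pi(y)=0$ and $\pi_j(x)\le8\pi(x)\le8d(x,y)$. This proves (3). $\square$

**Theorem 8.** *For every instance whose terminal metric is $\beta$-decomposable, one can compute in expected polynomial time a feasible scenario $u$ and a number $\overline c$ such that*
$$c(u)\le c_w\le\overline c\le O(\beta)\,c(u).$$
*The factor is $O(\log k)$ for all instances, $O(\log h)$ if $H$ is $K_h$-minor-free, and $O(\dim)$ in doubling dimension $\dim$.*

*Proof.* Consider (1), and compute a distribution attaining $\Lambda$. Suppose $\Lambda>0$. Since $\mathbb E[1+z(X)/m]\le2$, some pair in the support satisfies
$$\langle a+z,\pi\rangle\ge\frac\Lambda2\Big(1+\frac{z(X)}m\Big).$$
Apply Lemma 7 to $\pi$. By part (2), some $\pi_j$ satisfies the same inequality.

Every cluster of $\mathcal P_j$ has $z$-mass below $m$. Repeatedly merge two sets whose joint $z$-mass is at most $m$. At the end at most one set has mass at most $m/2$, so there are at most $1+2z(X)/m$ sets. One of them, $U$, therefore satisfies
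$$z(U)\le m,\qquad\langle a+z,\pi_j1_U\rangle\ge\Lambda/4.$$

Increase $z1_U$ to a vector $z'\in Z$. The function $\pi_j1_U/\alpha$ is a nonnegative potential, so $F(z')\ge\Lambda/(4\alpha)$. If $\Lambda=0$, any $z'\in Z$ satisfies this bound.

Return the best of $z'$ and the vectors $z^x$. Its value is at least $(\Gamma+\Lambda)/(1+4\alpha)$, and $\Gamma+\Lambda$ is an upper bound by Lemma 6. Lemma 1 transfers the result to all instances, with a further factor of at most $3$. $\square$

## 6. An approximation scheme for balanced instances

In this section $H$ is $K_h$-minor-free for a fixed $h$, or $d$ has bounded doubling dimension. Thus $\beta$ is a constant. Fix a rational $\varepsilon\in(0,\frac14]$, and let $z^*$ be optimal for (2).

**Idea of the algorithm.** We guess an optimal potential on a bounded set of portals and solve the relaxation with these values fixed. We then sample from the relaxed solution independently in each cluster of a suitable partition. The sampled potentials can be glued, and independence makes the totals concentrate.

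### 6.1. Centres

Write $Z_i=Z(w_i,m_i)$. Replacing $z_i$ by $w_i-z_i$ if necessary, we assume $m_i\le w_i(X)/2$. A group for which $Z_i$ is a single point is absorbed into $b$. For each remaining group, choose the node $o_i$ that minimizes
$$R_i=\max_{z\in Z_i}\langle z,d(\cdot,o_i)\rangle.$$
Put $\Delta_i=R_i/m_i>0$ and $R=\sum_iR_i$.

**Lemma 9.** *We have $R_i\le26\beta c_w$. Moreover, for $\tau\ge\Delta_i$, the nodes outside $B(o_i,\tau)$ have $w_i$-mass at most $R_i/\tau$.*

*Proof.* We omit the index $i$. The triangle inequality gives $\|z-z'\|\le2c_w$ for all $z,z'\in Z$.

Let $B(o,r)$ be a ball of least radius with $w$-mass at least $w(X)/2$. It supports some $z'\in Z$. The potential $\max\{d(\cdot,o)-r,0\}$ then shows that $\langle z,d(\cdot,o)\rangle\le mr+2c_w$ for all $z\in Z$. It remains to prove $mr\le24\beta c_w$, and we may assume $r>0$.

Call $x$ padded if $B(x,r/(4\beta))\subseteq C(x)$. In some partition of diameter $r/2$, the padded nodes have mass at least $w(X)/2$. Each cluster has mass below $w(X)/2$. By repeatedly merging the two lightest sets, we obtain at most three sets, each of mass at most $w(X)/2$. One of them, $A$, contains padded mass at least $w(X)/6$.

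Choose $z\in Z$ with $z\ge2mw/w(X)$ on $A$, and choose $z'\in Z$ supported outside $A$. Then
$$2c_w\ge\langle z-z',d(\cdot,X\setminus A)\rangle\ge\frac m3\cdot\frac r{4\beta}.$$

For the second claim, the mass outside $B(o_i,\tau)$ is less than $m_i$, since otherwise $R_i>m_i\tau\ge R_i$. Hence a single $z\in Z_i$ can use all of that mass, and the bound follows. $\square$

Put $a=b+\sum_i\sigma_im_ie_{o_i}$. Then $a(X)=0$ and $\|a\|\le c_w+R$. For vectors $0\le z_i\le w_i$ with arbitrary totals, define
$$J(z,\pi)=\langle a,\pi\rangle+\sum_i\sum_x\sigma_iz_i(x)\big(\pi(x)-\pi(o_i)\big).$$
Let $\Phi(z)$ be the maximum of $J(z,\pi)$ over potentials. When all totals are correct, $\Phi$ is the objective of (2).

Wrong totals can be repaired. By Lemma 9, the $w_i$-mass outside $B(o_i,2\Delta_i)$ is at most $m_i/2$, so the mass inside is at least $m_i$. We can therefore reach the total $m_i$ by only raising, or only lowering, entries inside this ball. This turns any $z$ into a feasible $z'$ with
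$$\Phi(z')\ge\Phi(z)-\sum_i2\Delta_i\,|z_i(X)-m_i|.\tag{4}$$

### 6.2. Portals

Let $P\subseteq X$ be a set of *portals* containing the centres, and put $D(x)=d(x,P)$. Give each edge $xy$ of $H-P$ the length
$$\tilde c_{xy}=\frac{c_{xy}}{\min\{D(x),D(y)\}}.$$
Let $\tilde d$ be the resulting distance, a discrete form of the quasihyperbolic metric. Note that $|\ln D(x)-\ln D(y)|\le\tilde c_{xy}$.

For group $i$, call a node $x$:

- *near* if $D(x)\le\varepsilon\Delta_i$;
- *far* if it is not near and $d(x,o_i)>\Delta_i/\varepsilon$;
- *middle* otherwise.

Let $M_i$ be the set of middle nodes, and put
$$\mu_z(C)=\sum_i\frac{z_i(C\cap M_i)}{m_i},\qquad L=\frac\beta{\varepsilon^2}.$$

**Lemma 10.** *There is a portal set $P$, of size bounded in terms of $\varepsilon$ and $h$ or the dimension, with the following property. In the doubling case there are no middle nodes. In the minor-free case, $\mu_{z^*}(C)\le\varepsilon^4$ for every $C\subseteq X\setminus P$ of $\tilde d$-diameter at most $L$.*

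*Proof.* In the doubling case, add an $\varepsilon\Delta_i$-net of $B(o_i,\Delta_i/\varepsilon)$ for each $i$.

For the minor-free case we use Theorem 1.7 of Bourneuf and Pilipczuk (2024). For $r>\gamma>0$, it gives a totally ordered partition of $X$ into parts of diameter at most $\gamma$, in which each part weakly reaches at most $\kappa=\kappa(h,r/\gamma)$ parts. A part *weakly reaches* $Y$ if it is joined to $Y$ by a path of length at most $r$ that meets no part preceding $Y$.

For each group $i$, apply this with
$$\gamma=\varepsilon\Delta_ie^{-L},\qquad r=L\Delta_ie^{L}/\varepsilon.$$
The ratio $r/\gamma$ is a constant. Let the weight of a part $Y$ be the total $z_i^*$-mass of the parts that weakly reach it. The weights sum to at most $\kappa m_i$. Call $Y$ heavy if its weight exceeds $\varepsilon^4m_i/(2\kappa)$. Add one node of each heavy part to $P$. This adds at most $2\kappa^2/\varepsilon^4$ nodes.

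Let $x,y\in C\cap M_i$. They are joined by a path of $\tilde c$-length at most $L$. Since $\varepsilon\Delta_i<D(x)\le\Delta_i/\varepsilon$, all nodes of this path satisfy
$$\gamma<D\le\Delta_ie^L/\varepsilon.$$
So the path avoids the heavy parts, and its ordinary length is at most $r$. The earliest part in the order that it meets is weakly reached from the parts of both $x$ and $y$.

For fixed $x$ there are at most $\kappa$ such parts, none of them heavy. Hence $z_i^*(C\cap M_i)\le\varepsilon^4m_i/2$. Summing over the groups finishes the proof. $\square$

**Lemma 11.** *Given $P$, one can list at most $(2|P|/\varepsilon+1)^{|P|}$ functions on $P$, one of which extends to a potential $\pi$ with $J(z^*,\pi)\ge(1-2\varepsilon)c_w$.*

*Proof.* Root a minimum spanning tree of $(P,d)$. List the functions that vanish at the root and whose increment along each tree edge $xy$ is a multiple of $\varepsilon d(x,y)/|P|$, of absolute value at most $d(x,y)$.

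Let $\pi^*$ be an optimal potential for $z^*$ that vanishes at the root. Round the increments of $(1-\varepsilon)\pi^*$ towards zero. Every edge on the tree path between $x,y\in P$ has length at most $d(x,y)$. So the rounding error is $\varepsilon$-Lipschitz on $P$.

Extend the error to $X$ and add it to $(1-\varepsilon)\pi^*$. The result is a potential whose restriction to $P$ is on the list. It differs from $\pi^*$ by a $2\varepsilon$-Lipschitz function, which changes $J(z^*,\cdot)$ by at most $2\varepsilon c_w$. $\square$

### 6.3. Gluing and rounding

Given a partition of $X\setminus P$, define
$$\varphi(x)=\min\big\{1,\ \varepsilon\,\tilde d\big(x,(X\setminus P)\setminus C(x)\big)\big\}$$
for $x\notin P$, and $\varphi=0$ on $P$.

**Lemma 12.** *Let $\bar\pi$ be a potential. For each cluster $C$, let $\pi_C$ be a potential that agrees with $\bar\pi$ on $P$. Define $\hat\pi=\bar\pi$ on $P$, and $\hat\pi=\bar\pi+\varphi\,(\pi_C-\bar\pi)$ on each $C$. Then $\hat\pi$ is $(1+4\varepsilon)$-Lipschitz.*

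*Proof.* Agreement on $P$ gives $|\pi_C-\bar\pi|\le2D$ everywhere. Consider an edge $xy$ with $D(x)\le D(y)$. We may assume $y\notin P$.

The potential $\pi'=(1-\varphi(y))\bar\pi+\varphi(y)\pi_{C(y)}$ agrees with $\hat\pi$ at $y$. If $x\in P$, it also agrees at $x$. Otherwise
$$\hat\pi(x)-\pi'(x)=\varphi(x)(\pi_{C(x)}-\bar\pi)(x)-\varphi(y)(\pi_{C(y)}-\bar\pi)(x).$$
If $C(x)=C(y)$, then $|\varphi(x)-\varphi(y)|\le\varepsilon\tilde c_{xy}$. If not, then $\varphi(x),\varphi(y)\le\varepsilon\tilde c_{xy}$. In both cases the displayed difference has absolute value at most $4\varepsilon\tilde c_{xy}D(x)=4\varepsilon c_{xy}$.

Hence $|\hat\pi(x)-\hat\pi(y)|\le(1+4\varepsilon)c_{xy}$ on every edge. $\square$

**Theorem 13.** *Fix $\varepsilon_0>0$ and an excluded minor or a bound on the doubling dimension. For every balanced instance in this class, a randomized polynomial-time algorithm returns a feasible scenario $u$ that satisfies $c(u)\ge(1-\varepsilon_0)c_w$ with probability at least $1/2$.*

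*Proof.* The algorithm tries every portal set of the size allowed by Lemma 10 and every function listed in Lemma 11. It returns the best scenario found. We analyse the correct choice.

*Step 1: Partition.* In the minor-free case, $H-P$ with lengths $\tilde c$ is again $K_h$-minor-free. Sample a padded decomposition of $\tilde d$-diameter $L$ in each of its components. In the doubling case, use the single cluster $X\setminus P$.

In both cases $\varphi(x)=1$ with probability at least $1-\varepsilon$ for each $x\notin P$. Let $Q$ be defined by
$$z_i(X)=m_i\ \ \forall i,\qquad\mu_z(C)\le\varepsilon^4\ \ \forall C,\qquad\sum_i\langle z_i,(1-\varphi)D\rangle\le2\varepsilon R.\tag{5}$$
The vector $z^*$ satisfies the first two families, by feasibility and Lemma 10. Since $D\le d(\cdot,o_i)$, Markov's inequality shows that it satisfies the last constraint with probability at least $1/2$. We condition on a partition for which it does.

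*Step 2: Relaxation.* Apply Lemma 2 with this $Q$ and with the potentials that take the guessed values on $P$. We obtain pairs $(z^j,\pi^j)$ with probabilities $\omega_j$, and means $\bar z$ and $\bar\pi$.

The values $\pi^j(o_i)$ are fixed and $\bar z_i(X)=m_i$. So the objective of Lemma 2 equals the mean of $J$. By Lemma 11,
$$\Lambda:=\sum_j\omega_jJ(z^j,\pi^j)\ge(1-2\varepsilon)c_w.$$

*Step 3: Sampling.* A single $z^j$ may have large mass in a cluster. We use such a sample more often and scale it down. Put
$$\lambda_{jC}=\max\{1,\ \mu_{z^j}(C)/\varepsilon^2\}.$$
By (5), $\sum_j\omega_j\lambda_{jC}\le1+\varepsilon^2$.

Independently for each cluster $C$, choose index $j$ with probability $\omega_j\lambda_{jC}/(1+\varepsilon^2)$. With the remaining probability choose an extra index $0$, where $z^0=0$, $\pi^0=\bar\pi$ and $\lambda_{0C}=1$.

Glue the chosen potentials into $\hat\pi$ by Lemma 12. Define
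$$\hat z_i(x)=\begin{cases}\bar z_i(x)/(1+\varepsilon^2)&\text{if $x$ is near for group $i$},\\ z_i^j(x)/\lambda_{jC}&\text{otherwise, where $j$ was chosen for $C=C(x)$}.\end{cases}$$
Then $0\le\hat z_i\le w_i$ and $\mathbb E\hat z=\bar z/(1+\varepsilon^2)$. The output $z'$ is the repair of $\hat z$ from (4).

*The fixed term of $J$.* Since $\sum_j\omega_j(\pi^j-\bar\pi)=0$, on each cluster $C$ we have
$$\mathbb E\hat\pi-\bar\pi=\varphi\sum_j\frac{\omega_j(\lambda_{jC}-1)}{1+\varepsilon^2}\,(\pi^j-\bar\pi).$$
The coefficients are nonnegative and sum to at most $\varepsilon^2$. Hence $\mathbb E\hat\pi-\bar\pi=\varepsilon^2(\pi'-\bar\pi)$, where $\pi'$ is glued from convex combinations of $\bar\pi$ and the $\pi^j$.

By Lemma 12, this difference has Lipschitz constant at most $\varepsilon^2(2+4\varepsilon)\le\varepsilon$. Thus
$$\mathbb E\langle a,\hat\pi\rangle\ge\langle a,\bar\pi\rangle-\varepsilon\|a\|.$$

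*The variable terms of $J$.* Fix $i$ and $x$. Put $v^j=\sigma_i(\pi^j(x)-\pi^j(o_i))$, and define $\hat v$ in the same way from $\hat\pi$.

If $x$ is near, then $|\hat v-v^j|\le2\varepsilon\Delta_i$ for all $j$. Otherwise $|\hat v-v^j|\le2(1-\varphi(x))D(x)$ whenever $j$ is the chosen index. Denote the applicable bound by $\zeta_i(x)$. In both cases
$$(1+\varepsilon^2)\,\mathbb E[\hat z_i(x)\hat v]\ge\sum_j\omega_jz_i^j(x)v^j-\bar z_i(x)\zeta_i(x).$$

Now sum over $i$ and $x$. The error terms total at most $2\varepsilon R$ on near nodes and, by (5), at most $4\varepsilon R$ on the others. The main terms total at most $R$ in absolute value, because $\bar z_i\in Z_i$. Dividing by $1+\varepsilon^2$ therefore loses at most $\varepsilon^2R$. Together with the fixed term,
$$(1+4\varepsilon)\,\mathbb E\Phi(\hat z)\ge\mathbb EJ(\hat z,\hat\pi)\ge\Lambda-\varepsilon\|a\|-7\varepsilon R.\tag{6}$$

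*The totals.* Split $\hat z_i(X)$ into three parts.

- The near part is deterministic.
- The far part lies in $[0,\varepsilon m_i]$, by Lemma 9.
- The middle part is a sum of independent terms in $[0,\varepsilon^2m_i]$, with mean at most $m_i$. Its variance is at most $\varepsilon^2m_i^2$.

The mean of $\hat z_i(X)$ is $m_i/(1+\varepsilon^2)$. Hence $\mathbb E|\hat z_i(X)-m_i|\le3\varepsilon m_i$, and the repair (4) loses at most $6\varepsilon R$ in expectation.

By Lemma 9, both $R$ and $\|a\|$ are $O(\beta c_w)$. With (6) we obtain
$$\mathbb E\big[c_w-\Phi(z')\big]=O(\beta\varepsilon)\,c_w.$$
The quantity in brackets is nonnegative, because $z'$ is feasible. Take $\varepsilon$ to be a sufficiently small multiple of $\varepsilon_0/\beta$. Markov's inequality gives conditional success probability at least $1/2$, so one run succeeds with probability at least $1/4$. A constant number of runs, each stopped after polynomial time, proves the theorem. $\square$

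## 7. Conclusion

In two-way networks, the worst finite optimal value can be bracketed within a logarithmic factor, whatever the topology and the widths of the intervals. Under SSEH this factor cannot be made constant. On minor-free and doubling networks it is constant, and for balanced instances it can be brought arbitrarily close to one.

Three questions remain open. Our lower bound excludes constant factors but does not match $\log k$. For the metric ITP on general graphs, we exclude only factors below $3/2$. Finally, we do not know an approximation scheme for unbalanced instances on planar networks.
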